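# On the Encoder Memory of Gaussian Feedback Codes: Limits to Compressing the Sufficient Statistic for Stationary State Space Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambous, Kourtellaris and Louka showed that, for Gaussian noise with an $n_s$-dimensional partially observable state, the optimal input of the Cover and Pombra problem is driven by two Kalman filters, that is, by $2n_s$ real numbers. We study how far this sufficient statistic can be compressed when the noise is stationary and not white. The encoder may be nonlinear and time-varying, and may consult the message and the codebook freely, but must keep all it remembers of the feedback in one of $M$ states. We prove that the loss of capacity is of order $M^{-2/D}$, up to a logarithmic factor, where $D=d+\sum_j m_j^2$. Here $d\le 2n_s$ is the degree of the optimal feedback filter, and the $m_j$ are the multiplicities of the unit-circle zeros of the spectral factor of the noise. The lower bound needs a nondegeneracy condition at these zeros, and no condition if there are none. For every $n_s$ and every power there are noises with $D=2n_s$, for which no code improves on the two filters to leading order. There are also noises with $D=n_s^2+n_s+1$, for which the memory grows quadratically in the dimension of the statistic.

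## I. Introduction, Main Results and Comparison with Known Results

### A. Feedback Capacity and Its Sufficient Statistic

Consider the additive Gaussian noise channel with noiseless feedback,
$$Y_t=X_t+V_t,\quad t=1,\dots,n,\qquad \frac1n\mathbf E\sum_{t=1}^nX_t^2\le\kappa,\tag{I.1}$$
where $\kappa>0$ and the uniformly distributed message $W$ is independent of the noise. Its feedback capacity $C^{fb}(\kappa)$ is the supremum of the rates achievable with vanishing average error probability. Cover and Pombra [1] characterized it through inputs that depend linearly on the entire past of the noise.

Charalambous, Kourtellaris and Louka [2] considered noise with a partially observable state space (PO-SS) realization, with state $S_t\in\mathbb R^{n_s}$. They reduced the optimal input to
$$X_t=\Lambda_t\big(\hat S_t-\widehat{\hat S}_t\big)+Z_t,\qquad \hat S_t=\mathbf E\{S_t|V^{t-1}\},\quad \widehat{\hat S}_t=\mathbf E\{\hat S_t|Y^{t-1}\},\tag{I.2}$$
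where the $Z_t$ are independent Gaussian variables. The encoder thus carries $2n_s$ real numbers from one channel use to the next.

We ask whether some other code can carry less. Counting real numbers does not settle this, because a nonlinear map can pack several of them into one. We therefore count memory states.

### B. Main Results

**Definition I.1 (Noise).** The noise is the stationary output of a time-invariant PO-SS realization
$$S_{t+1}=A_0S_t+B_0\nu_t,\qquad V_t=C_0S_t+N_0\nu_t,$$
where $\nu_t$ is zero-mean i.i.d. Gaussian and $A_0$ has spectral radius less than one. We assume that $V$ is not white.

By spectral factorization, $V=H(z)U$, where $z$ is the unit delay and the $U_t$, $t\in\mathbb Z$, are i.i.d. $N(0,1)$. Here $H=P/Q$ is a ratio of coprime real polynomials, with no pole in $|z|\le1$, no zero in $|z|<1$, and $H(0)>0$. Its degree $k$ satisfies $1\le k\le n_s$. Conversely, every such $H$ has a realization with $n_s=k$.

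**Definition I.2 (Code).** An *$M$-state feedback code* has an encoder
$$X_t=f_t(W,\xi_t),\qquad \xi_{t+1}=g_t(W,\xi_t,Y_t),\qquad \xi_t\in\{1,\dots,M\},\quad\xi_1=1,\tag{I.3}$$
with arbitrary measurable maps $f_t,g_t$, and an arbitrary decoder. The capacity of (I.1) over such codes is $C_M(\kappa)$.

Only the memory of the feedback is charged. The message, the codebook and the clock are free.

Section II-B constructs the optimal stationary feedback filter $B$, a rational function of degree $d\le2k$. Let $\omega_j$ be the distinct zeros of $H$ on the unit circle, with multiplicities $m_j$, and put
$$D=d+\sum_jm_j^2.\tag{I.4}$$
The optimal output spectrum is never below the water level. We call $(H,\kappa)$ *regular* if it is strictly above that level at every $\omega_j$ (Definition II.1). A noise with positive spectral density is therefore regular at every power. The constants below depend only on $(H,\kappa)$.

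**R1)** If $(H,\kappa)$ is regular, then for all $M\ge1$,
$$C^{fb}(\kappa)-C_M(\kappa)\ge c_1M^{-2/D},\qquad c_1>0.$$

**R2)** For every noise of Definition I.1 and all $M\ge2$,
$$C^{fb}(\kappa)-C_M(\kappa)\le c_2M^{-2/D}(\log M)^{d/D}.$$
Hence, in the regular case, the least number of memory bits that brings the capacity within $\epsilon$ of $C^{fb}(\kappa)$ is
$$\frac D2\log_2\frac1\epsilon+O\Big(\log\log\frac1\epsilon\Big).\tag{I.5}$$

**R3)** If the spectral density is positive, then $(k+1)/2\le D\le2k$. For every $n_s$ and $\kappa$, the value $D=2n_s$ is attained by an autoregression observed in white noise, and by all nearby noises of the same order. For these noises every code needs $n_s\log_2(1/\epsilon)-O(1)$ bits. This is the cost of storing all coordinates of both filters in (I.2) to accuracy $\sqrt\epsilon$.

**R4)** For every $n_s$ and $\kappa$ there is a regular noise with $D=n_s^2+n_s+1$. This is close to the general bound $D\le n_s^2+2n_s$. In particular, for $V_t=U_t-U_{t-1}$ the statistic has dimension two, but the loss is $M^{-2/3+o(1)}$ and not $M^{-1+o(1)}$.

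### C. Relation to Earlier Work

Kim [3] gave the stationary variational formula, its optimality conditions and its dual, and the optimal filter for first-order noise. Sabag, Kostina and Hassibi [4] gave a convex program for state space noise, with an input of the form (I.2).

Derpich and Østergaard [5] found a gap in Kim's removal of the feedback-independent part of the input. It was closed by Fay and Sabag [6] and by Su, Xu and Han [7]. The latter also proved that, for rational spectra, a stable optimal filter exists exactly when the spectrum has no zero. The term $\sum_j m_j^2$ is the price in memory of such zeros.

The closest results on complexity concern linear schemes. Liu and Elia [8] studied linear transmitters of fixed dimension. Su, Han and Shamai [9] showed that a second-order Schalkwijk–Kailath scheme can beat all first-order ones. Su and Han [10] proved that some order $r\le k$ attains capacity when the spectrum is positive. That order is the dimension of the message recursion, and does not count the filter that processes the feedback. To our knowledge, the memory needed by arbitrary encoders has not been determined before.

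Inference with finitely many states goes back to Hellman and Cover [11]. Feng and Meng [12] relate the memory of recursive predictors to a quantization dimension, and show that updating a statistic can cost more than describing it. Our treatment of unit-circle modes is related in spirit to the streaming lower bound for sums of Braverman, Garg and Woodruff [13].

Lemma II.1 is essentially known from [3], [6], [7], [10]. We prove it in a form that allows spectral zeros, using a trigonometric polynomial argument as in [7]. Lemma II.2(i) is Kim's duality bound with its remainder retained. The direct part uses subtractive dither [14], a zooming quantizer [15], and a form of the entropy continuity bound of Polyanskiy and Wu [16].

## II. Feedback Capacity with Finite Encoder Memory

### A. Notation

We write $\mathbb D$ for the open unit disc, $\mathbb T$ for the unit circle, $\int$ for the normalized integral over $\mathbb T$, and $\|f\|^2=\int|f|^2$. The Hardy spaces [17] are $\mathcal H^p$, and $\mathcal H_0$ consists of the functions in $\mathcal H^2$ that have real coefficients and vanish at $0$. A rational function is *stable* if it has no pole in $\overline{\mathbb D}$. Its degree is the larger of the degrees of its coprime numerator and denominator.

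Information is measured in nats, and $h$ is differential entropy. We put $V_s^t=(V_s,\dots,V_t)$, and $\mathcal U_t$ is the $\sigma$-field of $(U_s)_{s\le t}$. Total variation distance is $\mathrm{TV}(\pi,\pi')=\sup_\Omega|\pi(\Omega)-\pi'(\Omega)|$. The letter $c$ denotes positive constants that may change from line to line. These, and the constants in $O(\cdot)$, depend only on $(H,\kappa)$.

We use two standard facts. The $n\times n$ Toeplitz matrix of a spectral density $f$ satisfies the Kolmogorov–Szegő bound
$$\log\det\mathbf T_n(f)\ge n\int\log f.\tag{II.1}$$
If $X_t$ is a function of $(W,Y^{t-1})$, with $W$ independent of the noise, the chain rule gives
$$I(W;Y^n)=h(Y^n)-h(V^n).\tag{II.2}$$

### B. The Optimal Stationary Input and the Exponent $D$

**Lemma II.1.** There is a unique pair $(F,\lambda)$, with $F\in\mathcal H_0$ rational and $\lambda>0$, such that $G=H+F$ satisfies:

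(a) $\|F\|^2=\kappa$;

(b) $\Delta:=\lambda-|G|^{-2}\ge0$ on $\mathbb T$;

(c) $\psi(z):=1/G(z)-\lambda F(1/z)$ is stable.

Moreover, $\Delta\not\equiv0$. The poles of $F(1/z)$ are the zeros of $G$ in $\mathbb D$, with multiplicity, and their number $r=\deg F$ satisfies $1\le r\le k$.

*Proof.* For $F'\in\mathcal H_0$ and integrable $S\ge0$, define
$$\mathcal J(F',S)=\int\log(|H+F'|^2+S),\qquad \Pi(F',S)=\|F'\|^2+\int S .$$

*Step 1: An identity, and uniqueness.* Suppose that (b) and (c) hold, and put $y=(|H+F'|^2+S)/|G|^2$. Expanding the squares around $F$ and using $\int(F'-F)\psi=0$ gives
$$\mathcal J(F,0)-\mathcal J(F',S)+\lambda\big(\Pi(F',S)-\|F\|^2\big)=\int\Delta\,(|F'-F|^2+S)+\int(y-1-\log y).\tag{II.3}$$
Both integrals on the right are nonnegative.

On $\mathbb T$ we have $\Delta\bar G=\lambda\bar H-\psi$. Since $H$ is not constant, $\bar H\notin\mathcal H^2$. Hence $\Delta\not\equiv0$, and $\Delta$ has finitely many zeros on $\mathbb T$. Applying (II.3) in both directions to two solutions of (a)–(c) shows that they have the same $F$. Then (c) determines $\lambda$.

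*Step 2: Existence for given $\lambda$.* For $x\in\mathbb C$, let
$$\phi(x)=\max_{s\ge0}\{\log(|x|^2+s)-\lambda(|x|^2+s)\}.$$
This function is constant for $|x|^2\le1/\lambda$ and equals $\log|x|^2-\lambda|x|^2$ elsewhere. It is concave, with Lipschitz gradient. The functional
$$F\mapsto\int\phi(H+F)+2\lambda\,\mathrm{Re}\int\bar HF$$
is continuous and concave on $\mathcal H_0$, and tends to $-\infty$ as $\|F\|\to\infty$. It therefore has a maximizer $F$.

Put $G=H+F$ and $\Sigma=\max(|G|^2,1/\lambda)$. The first-order condition says that $\psi=\bar G/\Sigma-\lambda\bar F$ belongs to $\mathcal H^2$. Consequently
$$\Psi:=z^k\bar Q\,\bar G\,(\lambda-1/\Sigma)=\lambda z^k\bar P-z^k\bar Q\psi\in\mathcal H^2 .$$
Since $\bar H\notin\mathcal H^2$, the function $\Psi$ is not zero, so it is nonzero almost everywhere. Thus $\Sigma=|G|^2>1/\lambda$ almost everywhere, and
$$QG\Psi=z^k|Q|^2(\lambda|G|^2-1)\in\mathcal H^1 .$$
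The real function $|Q|^2(\lambda|G|^2-1)$ is therefore a trigonometric polynomial of degree at most $k$. So $QG\Psi$ is a nonzero polynomial with at most $k$ zeros in $\mathbb D$, and the inner factor of $G$ is a Blaschke product of degree $r\le k$. The outer factor of $QG$ is a polynomial by the Fejér–Riesz theorem.

Hence $G$ is rational, and (b) and (c) hold. All poles of $F(1/z)$ lie in $\mathbb D$, so (c) identifies them with the zeros of $G$ there.

*Step 3: Choice of $\lambda$.* Let $v(\kappa)=\sup\{\mathcal J:\Pi\le\kappa\}$. This function is finite, nondecreasing and unbounded. It is concave, because the problem is convex in the variables $(F',|F'|^2+S)$. Take a supergradient $\lambda>0$ at $\kappa$, and the corresponding $F$ from Step 2.

Choose $(F_i,S_i)$ with $\Pi=\kappa$ and $\mathcal J\to v(\kappa)$. Since
$$\mathcal J(F,0)\le v(\|F\|^2)\le v(\kappa)+\lambda(\|F\|^2-\kappa),$$
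both integrals in (II.3) tend to zero. The first shows that the bounded sequence $F_i$ converges to $F$ in measure, hence weakly. The second gives $\int|G|^2y_i\to\|G\|^2$, by Jensen's inequality with weight $|G|^2$. Therefore
$$\kappa=\int|G|^2y_i-\|H\|^2-2\,\mathrm{Re}\int\bar HF_i\longrightarrow\|F\|^2 .$$
This proves (a), which also gives $r\ge1$. ∎

**Definition II.1.** Put
$$B=F/H,\qquad d=\deg B,\qquad m=\sum_jm_j,\qquad C^*=\int\log|G|-\log H(0),$$
and define $D$ by (I.4). The pair $(H,\kappa)$ is *regular* if $\Delta(\omega_j)>0$ for all $j$.

Here $|G|^2$ is the output spectrum and $1/\lambda$ is the water level. We shall recover $C^*=C^{fb}(\kappa)$ in Theorem II.2.

By (b), $F(\omega_j)\ne0$. So $B$ has a pole of order exactly $m_j$ at $\omega_j$, and no other pole in $\overline{\mathbb D}$. Take a minimal realization $B(z)=z\Lambda(I-zA)^{-1}b$, of dimension $d$. The matrix $A$ has one Jordan block of size $m_j$ at each $1/\omega_j$, and its other eigenvalues lie in $\mathbb D$.

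The filter $z(I-zA)^{-1}bH(z)$ is stable. Applied to $U$, it gives a stationary process $\sigma_t$, which is $\mathcal U_{t-1}$-measurable and satisfies
$$\sigma_{t+1}=A\sigma_t+bV_t,\qquad (FU)_t=\Lambda\sigma_t.\tag{II.4}$$

### C. A Converse for Arbitrary $M$-State Encoders

We first show that the memory of a good code must track $\sigma_t$. For a sequence $x$, write $x^\circ(z)=\sum_{t=1}^nx_tz^t$.

**Lemma II.2.** (i) For any feedback code satisfying (I.1), with $e_t=X_t-(FU)_t$,
$$I(W;Y^n)\le nC^*-\frac12\mathbf E\int\Delta|e^\circ|^2+O(\sqrt n).\tag{II.5}$$

(ii) If $(H,\kappa)$ is regular, there is an integer $L\ge1$, depending only on $(H,\kappa)$, with the following property. Let $\epsilon>C^*-C_M(\kappa)$. For arbitrarily large $n$, there are an $M$-state recursion $\xi_{t+1}=g'_t(\xi_t,V_t)$, $\xi_1=1$, and functions $\check\sigma_t$ such that
$$\sum_{t=1}^{n-L}a_t\le cn\epsilon,\qquad a_t:=\mathbf E\big|\sigma_t-\check\sigma_t(\xi_t,V_t^{t+L-1})\big|^2.\tag{II.6}$$

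*Proof.* (i) Bound $h(Y^n)$ by its cross-entropy with the Gaussian law of inverse covariance $\mathbf T_n(|G|^{-2})$. Applying (II.1) to this matrix and to the noise, and using (II.2), gives
$$I(W;Y^n)\le nC^*+\tfrac12\big(\mathbf E\|Y^\circ/G\|^2-n\big).$$
Since $F$ and $G$ are stable, $Y^\circ=GU^\circ+e^\circ$ and $X^\circ=FU^\circ+e^\circ$, up to boundary terms of expected squared norm $O(1)$. Also $\mathbf E\|e^\circ\|^2\le4n\kappa$. Hence
$$\mathbf E\|Y^\circ/G\|^2-n=2\,\mathbf E\int G^{-1}e^\circ\overline{U^\circ}+\mathbf E\|e^\circ/G\|^2+O(\sqrt n),$$
$$0\ge\mathbf E\|X^\circ\|^2-n\kappa=2\,\mathbf E\int\bar Fe^\circ\overline{U^\circ}+\mathbf E\|e^\circ\|^2+O(\sqrt n).$$
Subtract $\lambda$ times the second line from the first. The cross term is $2\mathbf E\int\psi e^\circ\overline{U^\circ}$. It vanishes because $\psi$ is stable and $e_t$ is independent of $U_s$ for $s\ge t$. This proves (II.5).

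(ii) Let $T$ be a real polynomial, of degree $\ell$, whose zeros are the zeros of $\Delta$ on $\mathbb T$ with half their multiplicities. Then $\Delta\ge c|T|^2$. Take reliable $M$-state codes of a rate larger than $C^*-\epsilon$. By Fano's inequality and (II.5), $\mathbf E\|Te^\circ\|^2\le cn\epsilon$ for large $n$.

Put $L=d+\ell$ and $\tilde T(x)=x^\ell T(1/x)$. Let $1\le t\le n-L$ and $0\le i<d$. By (I.3) and (II.4), the coefficient of $z^{t+i+\ell}$ in $Te^\circ$ equals
$$\big(\text{a function of }W,\xi_t,V_t^{t+L-1}\big)-\Lambda A^i\tilde T(A)\sigma_t .$$
Regularity makes $\tilde T(A)$ invertible. By observability, the $d$ rows $\Lambda A^i\tilde T(A)$ form an invertible matrix. Inverting it gives estimates of $\sigma_t$ with total mean square error at most $cn\epsilon$. Finally, fix a value of $W$ for which the total error is at most its mean. ∎

For a probability measure $\pi$ on $\mathbb R^m$, let $\pi_x$ be its translate by $x$. The next lemma says that few translates of a concentrated measure are close to any one measure.

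**Lemma II.3.** If $\pi(\Omega)\ge1/2$ and $0<\delta\le1/8$, then for every probability measure $\pi'$,
$$\mathrm{vol}\{x:\mathrm{TV}(\pi_x,\pi')\le\delta\}\le4(16\delta)^m\,\mathrm{vol}\,\Omega .$$

*Proof.* Call the set $\mathcal S$, fix $x_0\in\mathcal S$, and let $j=\lfloor1/(8\delta)\rfloor\ge1/(16\delta)$. For $x\in\mathcal S-x_0$ we have $\mathrm{TV}(\pi_x,\pi)\le2\delta$. Translation invariance and the triangle inequality give $\mathrm{TV}(\pi_{jx},\pi)\le1/4$, so $\pi_{jx}(\Omega)\ge1/4$. Since $\int_{\mathbb R^m}\pi_y(\Omega)\,dy=\mathrm{vol}\,\Omega$, we obtain $j^m\,\mathrm{vol}\,\mathcal S\le4\,\mathrm{vol}\,\Omega$. ∎

Describing $\sigma_t$ once, to accuracy $\sqrt\epsilon$, takes about $\epsilon^{-d/2}$ states. Keeping the description current takes more. Errors in a unit-circle mode do not decay, and the feedback needs about $1/\epsilon$ steps to reveal them. The following proof turns this into a bound for every encoder.

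**Theorem II.1.** If $(H,\kappa)$ is regular, then $C^*-C_M(\kappa)\ge c_1M^{-2/D}$ for all $M\ge1$.

*Proof.* Let $\epsilon>C^*-C_M(\kappa)$, and take the recursion of Lemma II.2(ii). We prove $M\ge c\epsilon^{-D/2}$. Since $M\ge1$, we may assume that $\epsilon$ is smaller than any fixed constant.

*Step 1: An enlarged state.* Take a minimal realization of the system with input $V$ and the two transfer functions $B$ and $1-H(0)/H$. Define its stationary state $\chi_t$ as in (II.4), and split it as $(u_t,w_t)$, where
$$u_{t+1}=A_uu_t+b_uV_t,\qquad w_{t+1}=A_ww_t+b_wV_t .$$
Here $A_u$ is $m\times m$, with one Jordan block of size $m_j$ at each $1/\omega_j$, and the eigenvalues of $A_w$ lie in $\mathbb D$. In particular $|\det A_u|=1$.

The second output shows that $V_t-H(0)U_t$ is a linear function of $\chi_t$. Since $B$ has $m$ poles on $\mathbb T$, the modes unobservable from the first output all lie in $w_t$. After a fixed change of basis we may therefore take $\sigma_t=(u_t,\Phi w_t)$, with $\Phi$ of full row rank $d-m$.

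Put $q=\dim\chi_t$ and $p=q+L$. Controllability and $H(0)>0$ give the following fact.

> **(N)** Given $\mathcal U_{t-1}$, the vector $(\chi_{t+q},V_{t+q}^{t+p-1})$ is Gaussian with a fixed nonsingular covariance.

For $L<t\le n$, define
$$\zeta_t=(\xi_{t-L},V_{t-L}^{t-1},w_t).$$
It is $\mathcal U_{t-1}$-measurable, and $\zeta_{t+1}$ is a function of $(\zeta_t,V_t)$. Propagating $\check\sigma_{t-L}$ for $L$ steps gives a function $\hat u_t$ of $\zeta_t$ with
$$a'_t:=\mathbf E|u_t-\hat u_t|^2\le ca_{t-L}.$$
If $m=0$, all statements below about $u_t$ are vacuous.

*Step 2: The memory learns little, so it can forget little.* Predicting $V_s$ from $(\hat u_s,w_s)$ gives
$$h(V_s|\zeta_s)\le\tfrac12\log\big(2\pi e(H(0)^2+ca'_s)\big),\qquad h(V_s|\mathcal U_{s-1})=\tfrac12\log\big(2\pi eH(0)^2\big).$$
By the chain rule,
$$I(u_t;V_t^{t+j-1}|\zeta_t)\le c\sum_{s=t}^{t+j-1}a'_s.\tag{II.7}$$

Let $h_t=h(u_t|\zeta_t)$. Then
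$$h(u_{t-L}|w_{t-L},V_{t-L}^{t-1})-\log M\le h_t\le h(u_t).$$
The two Gaussian entropies here are finite constants, by (N) and stationarity.

The information discarded in $p$ steps is
$$\beta_t:=I(u_{t+p};\zeta_t,V_t^{t+p-1}|\zeta_{t+p})=h_{t+p}-h_t+I(u_t;V_t^{t+p-1}|\zeta_t).$$
The equality holds because $\zeta_{t+p}$ and $u_{t+p}-A_u^pu_t$ are functions of $(\zeta_t,V_t^{t+p-1})$, and $|\det A_u|=1$. The entropies telescope, so
$$\sum_t\beta_t\le cn\epsilon+p(c+\log M).$$

Let $N=\lfloor c_0/\epsilon\rfloor$, with $c_0$ chosen below. Take $n$ large compared with $N$ and $(1+\log M)/\epsilon$. Averaging over $L<t\le n-N-p$ gives a time $t$ at which
$$a_{t+q}+\beta_t+I(u_t;V_t^{t+p-1}|\zeta_t)+\frac1N\sum_{s=0}^{N-1}a'_{t+s}\le K\epsilon.\tag{II.8}$$
The constant $K$ depends only on $(H,\kappa)$, and not on $c_0$. Fix this $t$. By (II.7) and (II.8), a small enough constant $c_0$ ensures
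$$I(u_t;V_t^{t+N-1}|\zeta_t)\le10^{-4}.\tag{II.9}$$

*Step 3: The conditional law of $u_t$ is concentrated.* Define the ellipsoid
$$\mathcal E=\Big\{x\in\mathbb R^m:\frac1N\sum_{s=0}^{N-1}|A_u^sx|^2\le100K\epsilon\Big\}.$$
For $0\le s<N$, the vector $y_s=\hat u_{t+s}-(u_{t+s}-A_u^su_t)$ is a function of $(\zeta_t,V_t^{t+N-1})$, and $\mathbf E|A_u^su_t-y_s|^2=a'_{t+s}$. Let $\tilde u$ minimize $\sum_s|A_u^sx-y_s|^2$ over $x$. Orthogonal projection gives
$$\sum_s|A_u^s(u_t-\tilde u)|^2\le\sum_s|A_u^su_t-y_s|^2 .$$
By (II.8) and Markov's inequality, $u_t\in\tilde u+\mathcal E$ with probability at least $0.99$.

Now compute $\tilde u$ from a copy of $V_t^{t+N-1}$ that is conditionally independent of $u_t$ given $\zeta_t$. By (II.9) and Pinsker's inequality, the probability remains at least $0.98$. So there is an event $\mathcal A$, determined by $\zeta_t$ and of probability at least $0.96$, on which the conditional law of $u_t$ gives mass at least $1/2$ to a translate of $\mathcal E$.

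To bound the volume of $\mathcal E$, write a Jordan block of $A_u$ as $\omega_j^{-1}(I+\mathsf N)$, where $\mathsf N$ is the nilpotent shift. On this block, the first coordinate of $A_u^sx$ has modulus $|\sum_{i<m_j}\binom si x_{i+1}|$. The Gram matrix of the functions $N^{-i}\binom si$, averaged over $0\le s<N$, converges to the nonsingular Gram matrix of $y^i/i!$ on $[0,1]$.

For large $N$, the quadratic form defining $\mathcal E$ therefore dominates the sum over blocks of $c\sum_iN^{2i}|x_{i+1}|^2$. Its determinant is at least $cN^{\sum_jm_j(m_j-1)}$. Thus
$$\mathrm{vol}\,\mathcal E\le c\,\epsilon^{m/2}N^{-\sum_jm_j(m_j-1)/2}\le c\,\epsilon^{\sum_jm_j^2/2}.\tag{II.10}$$

*Step 4: Counting states.* Fix versions $\pi[\zeta_t]$ of the law of $A_u^pu_t$ given $\zeta_t$, and $\pi'[\zeta_{t+p}]$ of the law of $u_{t+p}$ given $\zeta_{t+p}$. Put $x=u_{t+p}-A_u^pu_t$, a function of $V_t^{t+p-1}$.

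Consider the law of $u_{t+p}$ given $(\zeta_t,V_t^{t+p-1})$. By (II.8) and Pinsker's inequality, its expected distance from each of $\pi[\zeta_t]_x$ and $\pi'[\zeta_{t+p}]$ is at most $\sqrt{K\epsilon/2}$.

Put $\delta=10\sqrt{K\epsilon}$, and let $\check w$ denote the last $d-m$ coordinates of $\check\sigma_{t+q}$. By Markov's inequality, with probability at least $1/2$ the event $\mathcal A$ holds together with
$$\mathrm{TV}\big(\pi[\zeta_t]_x,\ \pi'[\xi_{t+q},V_{t+q}^{t+p-1},w_{t+p}]\big)\le\delta,\tag{II.11}$$
$$\big|\Phi w_{t+q}-\check w(\xi_{t+q},V_{t+q}^{t+p-1})\big|\le\delta.\tag{II.12}$$

Replace $\xi_{t+q}$ in these two conditions by a fixed $i\in\{1,\dots,M\}$. Let $\mathcal F$ be generated by $\mathcal U_{t-1}$ and $V_{t+q}^{t+p-1}$.

Given $(\mathcal F,w_{t+q})$, the event $\mathcal A$, condition (II.12), and the measures $\pi$ and $\pi'$ are all determined. Moreover, $x$ equals $A_u^Lu_{t+q}$ plus a known vector, so it has bounded density by (N). On $\mathcal A$, Lemma II.3 applies with $\Omega$ a translate of $A_u^p\mathcal E$. It bounds the conditional probability of (II.11) by $c\delta^m\,\mathrm{vol}\,\mathcal E$.

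Given $\mathcal F$ alone, $\Phi w_{t+q}$ has bounded density by (N). So (II.12) has conditional probability at most $c\delta^{d-m}$.

Multiplying these bounds, summing over $i$ and using (II.10) gives
$$\tfrac12\le cM\delta^d\,\mathrm{vol}\,\mathcal E\le cM\epsilon^{D/2}.\qquad∎$$

### D. A Quantized Sufficient Statistic That Attains the Exponent

The encoder will run a damped and rounded version of (II.4). Let $\eta>0$ be small, and put
$$\rho=1-\eta,\qquad F_\rho(z)=B(\rho z)H(z),\qquad G_\rho=H+F_\rho .$$

**Lemma II.4.** We have $\|F_\rho\|^2\le\kappa+c\eta$ and $\int\log|G_\rho|\ge\int\log|G|-c\eta$. Also, $(I-\rho zA)^{-1}bH(z)$ is bounded on $\mathbb T$, uniformly in $\eta$.

*Proof.* On $\mathbb T$, the ratio $H(z)/H(\rho z)$ is $1+O(\eta)$ times a product of $m$ factors
$$\frac{1-z/\omega_j}{1-\rho z/\omega_j}=1-\frac{\eta z/\omega_j}{1-\rho z/\omega_j}.$$
Each factor is bounded by $2$, and its squared $L^2$ distance from $1$ is $\eta^2/(1-\rho^2)\le\eta$. The last assertion follows, because $(I-zA)^{-1}bH(z)$ is stable. Since $F_\rho(z)=F(\rho z)H(z)/H(\rho z)$, we also get $\|F_\rho-F\|^2=O(\eta)$.

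Choose $r_0<1$ so that the $r$ zeros of $G$ in $\mathbb D$ lie in $|z|<r_0$. On $|z|=r_0$ we have $F_\rho-F=O(\eta)$. The function $F(1/z)$ has no pole in $|z|\ge r_0$. Moving the contour to $|z|=r_0$ gives $\int(F_\rho-F)\bar F=O(\eta)$, which proves the power bound.

By Rouché's theorem, $G_\rho$ has $r$ zeros in $|z|<r_0$. Jensen's formula gives
$$\int\log|G_\rho|\ge\int\log|G_\rho(r_0z)|+r\log(1/r_0),$$
with equality for $G$ in place of $G_\rho$. The two right sides differ by $O(\eta)$. ∎

**Lemma II.5** (cf. [16]). Let $\mathbf Z\sim N(0,\eta I_n)$ be independent of the square-integrable pair $(\mathbf a,\mathbf a')$, and put $\tau=\mathbf E|\mathbf a-\mathbf a'|^2/\eta$. Then
$$h(\mathbf a'+\mathbf Z)\le h(\mathbf a+\mathbf Z)+\sqrt{n\tau}+\tau/2 .$$

*Proof.* Let $f$ be the density of $\mathbf a+\mathbf Z$. The function $-\log f$ has gradient $\mathbf E\{\mathbf Z|\mathbf a+\mathbf Z=y\}/\eta$ and Hessian at most $I/\eta$. Start from $h(\mathbf a'+\mathbf Z)\le-\mathbf E\log f(\mathbf a'+\mathbf Z)$, expand around $\mathbf a+\mathbf Z$, and apply the Cauchy–Schwarz inequality to the linear term. ∎

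**Theorem II.2.** For every noise of Definition I.1, we have $C^*=C^{fb}(\kappa)$ and
$$C^*-C_M(\kappa)\le c_2M^{-2/D}(\log M)^{d/D},\qquad M\ge2 .$$

*Proof. Step 1: Step sizes.* Use coordinates in a real Jordan basis $v_1,\dots,v_d$ of $A$. Put $\gamma_i=1/2$ if $v_i$ belongs to an eigenvalue in $\mathbb D$. Otherwise let $\gamma_i\in\{1,\dots,m_j\}$ be its position in its Jordan chain, so that $|A^sv_i|\le c(1+s)^{\gamma_i-1}$. Then
$$\sum_i\gamma_i=\frac{d-m}2+\sum_j\frac{m_j(m_j+1)}2=\frac D2,$$
and
$$\sum_{s\ge0}\rho^s\eta^{2\gamma_i}|A^sv_i|^2\le c\eta,\qquad\sum_{s\ge0}\rho^{s/2}\eta^{\gamma_i}|A^sv_i|\le c.\tag{II.13}$$

The initial state is unknown to the encoder, and causes a transient. To absorb it, use the scale $s_t=1+\eta^{-k}\rho^{t/2}$ and the block length $n=\lceil\eta^{-2k-4}\rceil$. These satisfy
$$s_{t-j}\le\rho^{-j/2}s_t,\qquad\|(\rho A)^{t-1}\|\le c(s_t-1),\qquad\sum_{t\ge1}(s_t-1)^2\le n\eta^3.\tag{II.14}$$

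*Step 2: The encoder on one block.* Let $\Theta_{t,i}$ be uniform on $[0,1]$ and let $Z_t\sim N(0,\eta)$, all independent of each other and of $U$. The collection $\mathsf D=(\Theta,Z)$ will be a letter of the codeword.

Put $\tilde\sigma_1=0$. Obtain $\tilde\sigma_t$ from $\rho(A\tilde\sigma_{t-1}+bV_{t-1})$ by rounding coordinate $i$ to the nearest point of $s_t\eta^{\gamma_i}(\mathbb Z+\Theta_{t,i})$.

The encoder stores $\tilde\sigma_t$, sends $X_t=\Lambda\tilde\sigma_t+Z_t$, and recovers $V_t=Y_t-X_t$ for the update. At the first time that $|\tilde\sigma_t|>\Gamma s_t$, it enters an absorbing state and sends $X_t=Z_t$ for the rest of the block. Here $\Gamma=K'\sqrt{\log(1/\eta)}$, with $K'$ chosen below. Given $\mathsf D$, the number of possible states at each time is at most
$$c\,\Gamma^d\eta^{-D/2}.\tag{II.15}$$

*Step 3: Power and information.* Consider the recursion for $\tilde\sigma_t$ without absorption. Given $U$ and the earlier dithers, each fresh rounding error is uniform on a centered interval of length $s_t\eta^{\gamma_i}$. So the rounding errors are mutually independent and independent of $U$. We can write
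$$\tilde\sigma_t=\bar\sigma_t-(\rho A)^{t-1}\bar\sigma_1+\Xi_t,$$
where $\bar\sigma=\rho z(I-\rho zA)^{-1}bH(z)U$, and $\Xi_t$ is the accumulated rounding error.

By Lemma II.4, the Gaussian vector $\bar\sigma_t$ has bounded covariance. By (II.13) and (II.14),
$$\mathbf E|\Xi_t|^2\le c\eta s_t^2,\qquad |\Xi_t|\le cs_t,\qquad|\tilde\sigma_t|\le cs_t(1+|\bar\sigma_t|+|\bar\sigma_1|).$$
Since $n$ is polynomial in $1/\eta$, a large constant $K'$ makes the probability of absorption in the block at most $\eta^6$.

Compare $X_t$ with
$$X'_t=(F_\rho U)_t+\Lambda\Xi_t+Z_t,$$
whose three terms are independent centered processes. The two inputs differ only through the transient and through absorption. The Cauchy–Schwarz inequality and (II.14) give
$$\sum_{t=1}^n\mathbf E(X_t-X'_t)^2\le c\sum_{t=1}^n(s_t-1)^2+c\eta^3\sum_{t=1}^ns_t^2\le cn\eta^3.\tag{II.16}$$
By Lemma II.4, the expected energy of $X'$ is at most $n(\kappa+c\eta)$. By (II.16), the same holds for $X$.

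Let $Y'=X'+V$. The pair $(Y-Z,Y'-Z)$ is independent of $Z$, so Lemma II.5 applies with $\tau\le cn\eta^2$. Moreover, $Y'$ is $G_\rho U$ plus an independent process. Using (II.1) and Lemma II.4,
$$h(Y^n)\ge h(Y'^n)-cn\eta\ge\frac n2\log(2\pi e)+n\int\log|G|-cn\eta .$$

Write $V^n=\mathbf H(U^n+\mathbf r)$, where $\mathbf H$ is the lower triangular Toeplitz matrix of $H$ and $\mathbf r$ accounts for the initial state. The Gaussian vector $\mathbf r$ is independent of $U^n$, and its covariance has rank at most $k$. The trace of this covariance is polynomial in $n$, since the Taylor coefficients of $1/H$ grow at most polynomially. Therefore
$$h(V^n)\le\frac n2\log\big(2\pi eH(0)^2\big)+c\log n .$$
By (II.2), $I(\mathsf D;Y^n)\ge n(C^*-c\eta)$.

*Step 4: Coding.* Concatenate many blocks, resetting the memory after each. Draw the letters $\mathsf D_j$ of every codeword independently. Let $\imath$ be the information density of one block, and $\mathbf Y_j$ the output in block $j$. Decode by comparing $\sum_j\imath(\mathsf D_j;\mathbf Y_j)$ with a threshold.

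For the transmitted codeword, the pairs $(\mathsf D_j,\mathbf Y_j)$ are stationary and ergodic, because they are a shift-invariant function of an i.i.d. sequence. So the average of $\imath$ converges to $I(\mathsf D;Y^n)$. For any other codeword, the exponential of the sum has conditional mean at most one given the output. Markov's inequality and the union bound show that every rate below $I(\mathsf D;Y^n)/n$ is achievable.

Replace by the zero input every codeword whose expected power exceeds the ensemble mean by more than $\eta$. By the law of large numbers, this affects a vanishing fraction of the messages. Now fix a good codebook, and append silence for a fraction $O(\eta)$ of the time to restore the power $\kappa$.

Thus $C_M(\kappa)\ge C^*-c\eta$ whenever $M$ exceeds (II.15). For large $M$, take $\eta$ to be a large constant times $M^{-2/D}(\log M)^{d/D}$. The remaining values of $M$ are covered by increasing $c_2$. Letting $M\to\infty$ gives $C^{fb}(\kappa)\ge C^*$, and (II.5) gives the reverse inequality. ∎

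Theorems II.1 and II.2 prove R1) and R2).

### E. Evaluation of the Exponent for PO-SS Noise Realizations

It remains to prove R3) and R4).

**Theorem II.3.** Let $k\ge1$ and $\kappa>0$.

(i) For every $H$ of degree $k$, we have $(k+1)/2\le d\le2k$ and $D\le k^2+2k$.

(ii) Let $H=h_0(1-az)/(1-\alpha z)$, where $h_0>0$ and $a,\alpha\in(0,1)$ are distinct. Then $D=2$, with one exception: $D=1$ if
$$a>\alpha\quad\text{and}\quad\kappa=\frac{h_0^2(1-a\alpha)^2}{\alpha^2(1-\alpha^2)} .$$

(iii) Let
$$V_t=J_t+\nu_t^1,\qquad J_{t+1}=\alpha J_{t+1-k}+\nu_t^2,\qquad0<\alpha<1,$$
where $\nu^1,\nu^2$ are independent white Gaussian noises with positive variances. This noise has a realization with $n_s=k$, has positive spectral density, and has $D=2k$. The same holds for every spectral factor of degree $k$ that is sufficiently close to its $H$, uniformly on $\mathbb T$.

(iv) Let $H=(1-z)^k/(1-\alpha z)^{k-1}$. For $\alpha<1$ sufficiently close to $1$, depending on $k$ and $\kappa$, the pair $(H,\kappa)$ is regular and $D=k^2+k+1$.

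*Proof.* (i) From $B=F/H$ we get $d\le r+k\le2k$. Also $\sum_jm_j^2\le k^2$. The function $1+B=G/H$ has $r$ zeros in $\mathbb D$, so $r\le d$. Since $F$ and $B$ both vanish at $0$,
$$k=\deg(F/B)\le r+d-1\le2d-1 .$$

(ii) By Lemma II.1, $F=yz/(1-xz)$, where $y\ne0$ and $x$ is the zero of $G$ in $\mathbb D$. Hence
$$B=\frac{yz(1-\alpha z)}{h_0(1-xz)(1-az)} .$$
This has degree two if $x\ne\alpha$, and degree one if $x=\alpha$.

Suppose $x=\alpha$. Then $G(\alpha)=0$ forces
$$y=-\frac{h_0(1-a\alpha)}\alpha,\qquad G=h_0\frac{1-z/\alpha}{1-\alpha z}.$$
Condition (c) says $\lambda yG'(\alpha)=1$, which gives
$$\lambda|G|^2=\frac{1-\alpha^2}{1-a\alpha}\quad\text{on }\mathbb T .$$
So (b) holds exactly when $a>\alpha$, and (a) holds exactly at the stated power. By uniqueness, these conditions are also sufficient for $x=\alpha$.

(iii) The vector $(J_t,\dots,J_{t-k+1})$ is a state. The spectral factor is $h_0(1-az^k)/(1-\alpha z^k)$, where
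$$a+\frac1a=\alpha+\frac1\alpha+\frac{\operatorname{var}\nu_t^2}{\alpha\operatorname{var}\nu_t^1}.$$
Thus $0<a<\alpha$. Conditions (a)–(c) are preserved by the substitution $z\mapsto z^k$. By (ii), $d=2k$.

Now let $H'$ have degree $k$, with $\tau=\sup_{\mathbb T}|H'-H|\to0$, and let $F'$ be its solution in Lemma II.1. Identity (II.3) for $H'$, and the bound $|H'+F'|^2\le(1+\tau)(|H+F'|^2+\tau)$, give
$$\int\log|H'+F|^2\le\int\log|H'+F'|^2\le\tau+\mathcal J(F',\tau).$$
The left side tends to $\mathcal J(F,0)$. Identity (II.3) for $H$ then gives $\int\Delta|F'-F|^2\to0$, so $F'\to F$ weakly.

The Taylor coefficients of $F'/H'$ therefore converge to those of $B$. Since $\deg B=2k$, the Hankel matrix $(B_{i+j-1})_{1\le i,j\le2k}$ of these coefficients is nonsingular, and it remains so for small $\tau$. Hence $\deg(F'/H')=2k$. For small $\tau$, $H'$ has no zero on $\mathbb T$.

(iv) For $x\in(0,1)$, take the first-order form of [3],
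$$F=\frac{yz}{1-xz},\qquad y=-\frac{H(x)(1-x^2)}x .$$
Then $G(x)=0$ and $\|F\|^2=H(x)^2(1-x^2)/x^2$. If $x$ is a simple zero of $G$ and its only zero in $\overline{\mathbb D}$, then (c) holds with $\lambda=1/(yG'(x))$.

First let $H=1-z$. The power decreases strictly from $\infty$ to $0$ as $x$ runs through $(0,1)$, so it equals $\kappa$ at one point $x_0$. Direct calculation gives
$$G=\frac{(1-z/x)(1-x^2z)}{1-xz},\qquad\frac1\lambda=\frac{(1-x)(1-x^3)}{x^2},$$
and therefore
$$\min_{\mathbb T}\lambda|G|^2=\frac{(1+x)^2}{1+x+x^2}>1.\tag{II.17}$$

For general $k$, write $H=(1-z)\varphi^{k-1}$, where $\varphi=(1-z)/(1-\alpha z)$. On $\overline{\mathbb D}$ we have $|\varphi|\le2$ and $(1-z)(\varphi-1)=-(1-\alpha)z\varphi$. So $H\to1-z$ uniformly there as $\alpha\uparrow1$.

By the intermediate value theorem, we can choose $x\to x_0$ with $\|F\|^2=\kappa$. By Rouché's theorem, $x$ is eventually the only zero of $G$ in $\overline{\mathbb D}$, and it is simple. The number $\lambda$ converges, so the strict inequality in (II.17) persists. Thus (a)–(c) hold and the pair is regular. Finally,
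$$B=\frac{yz(1-\alpha z)^{k-1}}{(1-xz)(1-z)^k}$$
has degree $k+1$, since eventually $x\ne\alpha$. The only zero of $H$ on $\mathbb T$ has multiplicity $k$. Hence $D=k+1+k^2$. ∎

**Remark II.1.** The input in (I.2) uses only the difference of the two filter states, which has dimension $n_s$. Part (iii) shows that, in general, no encoder can operate with the memory of $n_s$ coordinates, even though it may be nonlinear and time-varying. Part (ii) shows that such a reduction can occur at an exceptional power.

## III. Conclusion

For stationary nonwhite state space noise, under the regularity condition, coming within $\epsilon$ of feedback capacity takes $(D/2+o(1))\log_2(1/\epsilon)$ bits of feedback memory. For positive spectra, the largest value of $D$ is $2n_s$, the dimension of the sufficient statistic of [2]. With spectral zeros, the largest value among regular noises lies between $n_s^2+n_s+1$ and $n_s^2+2n_s$.

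We have not determined whether the logarithmic factor in R2) is needed. When regularity fails, only the upper bound on the loss is proved. Time-varying and unstable noises are not treated.
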